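\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\KN}{\mathbb{KN}}
\newcommand{\GG}{\mathcal{G}}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\Dom}{Dom}
\newcommand{\lsc}{\textit{lsc}}
\newcommand{\usc}{\textit{usc}}
\newcommand{\FPTusc}{\textit{FPTusc}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Maximum Theorem for Possibly Discontinuous
Functions and Noncompact Decision Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
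This paper gives a short proof of the generalized local maximum theorem of
Feinberg, Kasyanov, and Kraemer, which extends Berge's theorem to
discontinuous objective functions and noncompact feasible sets. Earlier proofs
use separate arguments for existence of solutions, compactness of the solution
set, lower semicontinuity of the value function, and upper semicontinuity of
the solution multifunction. Here all four are read off from one lemma on open
covers of level sets, and the lemma is proved from the definitions with one
net. The theorem is obtained at full strength: the topological spaces are
arbitrary, the objective function may take both infinite values, and the
compactness assumption is made at one parameter and below one level.

\medskip
\noindent\textbf{Keywords:} Berge's maximum theorem; continuity;
multifunction; level set; open cover
\end{abstract}

\section{Introduction}
\label{sec:introduction}

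This paper simplifies the proof of a local version of Berge's maximum theorem
that requires neither a continuous objective function nor compact decision
sets. Given topological spaces $X$ and $Y$, a multifunction $\Phi:X\to 2^Y$,
and an extended real-valued function $u$ on the graph of $\Phi$, the
minimization problem $(X,Y,\Phi,u)$ has the value function
\begin{equation}
  u^*(z)=\inf_{y\in\Phi(z)}u(z,y),\qquad z\in X,
  \label{eq:value}
\end{equation}
and the solution multifunction
\begin{equation}
  \Phi^*(z)=\{y\in\Phi(z):u(z,y)=u^*(z)\},\qquad z\in X.
  \label{eq:solutions}
\end{equation}
In the classic setting of Berge~\cite[Chapter 6, Section 3]{berge}, $u$ is
real-valued and continuous, and $\Phi$ is continuous with nonempty compact
values. The conclusions are that $u^*$ is continuous, that the sets
$\Phi^*(z)$ are nonempty and compact, and that $\Phi^*$ is upper
semicontinuous.

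Berge's assumptions have been weakened in several steps. Tian and
Zhou~\cite{tz} characterized upper semicontinuity of $u^*$ by feasible path
transfer upper semicontinuity of $u$. Feinberg, Kasyanov, and
Zadoianchuk~\cite{fkz} and Feinberg, Kasyanov, and Voorneveld~\cite{fkv}
treated noncompact sets $\Phi(z)$ by means of $\mathbb{K}$-inf-compact and
$\KN$-inf-compact functions, respectively. Bonnans and
Shapiro~\cite[Proposition 4.4]{bs} proved a local theorem, and Feinberg and
Kasyanov~\cite{fk} unified it with the maximum theorem in~\cite{fkv} by
truncating the problem at a level $\lambda$. Feinberg, Kasyanov, and
Kraemer~\cite[Theorems 8 and 9]{fkk} combined these developments for arbitrary
topological spaces. Their main result and its generalized form are
Theorems~\ref{thm:local} and~\ref{thm:general} below.

The proof in~\cite{fkk} goes through a characterization of the auxiliary
property of lower min-semicontinuity (Theorem~4 there), a characterization of
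$\KN$-inf-compactness (Theorem~5), a comparison of the values and solutions of
the original and truncated problems (Lemma~1), and a lower semicontinuity
theorem (Theorem~6). It also invokes the result of Tian and Zhou and the net
criterion for upper semicontinuity in Aliprantis and
Border~\cite[Theorem 17.16]{ab}. Accumulation points are extracted separately
for existence, for lower semicontinuity of $u^*$, for compactness, and for
upper semicontinuity of $\Phi^*$. The most direct earlier treatment known to
us is the one for Hausdorff spaces in~\cite{fkv,fk}, and it is also divided
into parts. Existence and compactness come from an intersection of nested
compact sets~\cite[Theorem 3.1]{fkv}, lower semicontinuity comes from a net of
approximate minimizers~\cite[Theorem 3]{fk}, and upper semicontinuity of
$\Phi^*$ needs a further argument~\cite[Theorem 5]{fk}.

This paper replaces these arguments with one statement, Lemma~\ref{lem:cover}:
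in every open cover of a level set at $x$, finitely many members already cover
a slightly \emph{higher} level set at all parameters near $x$. The empty cover
gives lower semicontinuity of $u^*$ and existence of solutions. A cover of
$\Phi^*(x)$ gives compactness and upper semicontinuity of solutions. No
auxiliary continuity property is needed, the values and solutions of the
truncated problem never appear, and $u^*(x)=-\infty$ is not a special case.
The proof uses no result from the works cited above, no extreme value theorem,
and no net criterion for compactness or for upper semicontinuity of
multifunctions. Section~\ref{sec:notation} fixes the notation.
Section~\ref{sec:minima} states and proves the theorems.
Section~\ref{sec:examples} contains two examples that explain the form of the
lemma and are not needed for the proof.

We close the introduction with the origins of the technique. A net that is
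indexed by neighborhoods and avoids a given open set is the standard tool for
proving upper semicontinuity; see, e.g., \cite[Theorem 2.5(i)]{fkv}. Indexing
by finite subfamilies of a cover is the textbook way to deduce compactness
from the existence of accumulation points. The common generalization of these
two arguments belongs to the theory of compact filters of Penot~\cite{penot}
and of Dolecki, Greco, and Lechicki~\cite{dgl}, which has long been applied to
optimization; see also Mynard~\cite{mynard}. Lemma~\ref{lem:cover} is an
instance of this principle, and no novelty is claimed for the principle. The
multifunction of level sets at a fixed level appears in the proof
of~\cite[Theorem 2.1(ii)]{fkv}. Varying the parameter and the level together
is the idea behind well-posedness under perturbations; see
Zolezzi~\cite{zolezzi}. The contribution here is the observation that one
covering statement of this kind, with empty level sets allowed, does the work
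of the whole chain of results in~\cite{fkk}.

\section{Notation}
\label{sec:notation}

No separation or countability axioms are imposed on $X$ and $Y$. Let
$\overline{\RR}=\RR\cup\{\pm\infty\}$ and $\inf\emptyset=+\infty$. For
$E\subset X$, put
\[
  \Gr_E(\Phi)=\{(z,y)\in E\times Y:y\in\Phi(z)\},\qquad
  \Gr(\Phi)=\Gr_X(\Phi),\qquad
  \Dom(\Phi)=\{z\in X:\Phi(z)\neq\emptyset\}.
\]
The level sets of the objective function $u:\Gr(\Phi)\to\overline{\RR}$ are
\[
  L(z,t)=\{y\in\Phi(z):u(z,y)\le t\},\qquad z\in X,\ t\in\overline{\RR},
\]
so that $\Phi^*(z)=L(z,u^*(z))$ by (\ref{eq:value}) and (\ref{eq:solutions}).

Neighborhoods are open. An \emph{open cover} of $K\subset Y$ is a family $\GG$
of open subsets of $Y$ whose union contains $K$. The empty family is allowed:
it is finite, its union is empty, and it covers the empty set. The set $K$ is
\emph{compact} if each of its open covers has a finite subcover. A
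multifunction $\Psi:X\to2^Y$ is \emph{upper semicontinuous} (\usc) at $x$ if
every open set containing $\Psi(x)$ contains $\Psi(z)$ for all $z$ in some
neighborhood of $x$.

An $\overline{\RR}$-valued function $f$ is \emph{lower semicontinuous} (\lsc)
at a point $p$ if, for each real $t<f(p)$, the inequality $f>t$ holds on a
neighborhood of $p$ in the domain of $f$. Equivalently,
$f(p)\le\liminf_\alpha f(p_\alpha)$ for each net $p_\alpha\to p$ in that
domain. The function $f$ is \usc{} at $p$ if $-f$ is \lsc{} at $p$, and it is
continuous at $p$ if it has both properties. An \emph{accumulation point} of a
net is a limit of one of its subnets.

\section{Continuity of minima}
\label{sec:minima}

Section~\ref{sub:statements} recalls the assumptions and the theorems
of~\cite{fkk}. Section~\ref{sub:cover} proves the covering lemma, and
Section~\ref{sub:proof} derives the theorems from it.

\subsection{Local and global maximum theorems}
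\label{sub:statements}

In the following two definitions, $x\in\Dom(\Phi)$. Either property is said to
hold on $\Gr(\Phi)$ if it holds for every such $x$.

\begin{definition}[{Feasible path transfer upper semicontinuity;
\cite{tz}, \cite[Definition 1]{fkk}}]
\label{def:fpt}
The function $u$ is \FPTusc{} on $\Gr_{\{x\}}(\Phi)$ if, whenever
$y\in\Phi(x)$, $s\in\RR$, and $u(x,y)<s$, the point $x$ has a neighborhood in
which every $z$ admits a decision $y'\in\Phi(z)$ with $u(z,y')<s$.
\end{definition}

\begin{definition}[{$\KN$-inf-compactness; \cite{fkv,fk},
\cite[Definition 4]{fkk}}]
\label{def:kn}
The function $u$ is \emph{$\KN$-inf-compact} on $\Gr_{\{x\}}(\Phi)$ if
\begin{enumerate}[label=(\roman*)]
  \item $u:\Gr(\Phi)\to\overline{\RR}$ is \lsc{} at $(x,y)$ for every
    $y\in\Phi(x)$;
  \item for every net $(x_\alpha,y_\alpha)$ in $\Gr(\Phi)$ with
    $x_\alpha\to x$ and $\sup_\alpha u(x_\alpha,y_\alpha)<+\infty$, the net
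    $(y_\alpha)$ has an accumulation point in $\Phi(x)$.
\end{enumerate}
\end{definition}

\begin{theorem}[{Local maximum theorem; \cite[Theorem 8]{fkk}}]
\label{thm:local}
Let $x\in\Dom(\Phi)$, and let $u$ be \FPTusc{} and $\KN$-inf-compact on
$\Gr_{\{x\}}(\Phi)$. Then $u^*$ is continuous at $x$. When $u^*(x)<+\infty$,
the set $\Phi^*(x)$ is nonempty and compact, and $\Phi^*$ is \usc{} at $x$.
When $u^*(x)=+\infty$, the sets $\Phi^*(x)$ and $\Phi(x)$ coincide.
\end{theorem}

Applying Theorem~\ref{thm:local} at each point gives the global statement.

\begin{corollary}[{Maximum theorem; \cite[Corollary 4]{fkk}}]
If $u$ is \FPTusc{} and $\KN$-inf-compact on $\Gr(\Phi)$, then the conclusions
of Theorem~\ref{thm:local} hold at every $x\in\Dom(\Phi)$.
\end{corollary}

The generalized theorem assumes $\KN$-inf-compactness only for the truncated
problem introduced in~\cite{fk}. For a real number $\lambda>u^*(x)$, this
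problem is given by
\begin{equation}
  \Phi_{\lambda,x}(z)=
  \begin{cases}
    L(z,\lambda)&\text{if }L(z,\lambda)\ne\emptyset,\\
    L(x,\lambda)&\text{otherwise,}
  \end{cases}
  \qquad
  u_{\lambda,x}(z,y)=
  \begin{cases}
    u(z,y)&\text{if }L(z,\lambda)\ne\emptyset,\\
    u(x,y)&\text{otherwise,}
  \end{cases}
  \label{eq:truncation}
\end{equation}
where $z\in X$ and $y\in\Phi_{\lambda,x}(z)$. Only the first lines of these
formulas will matter. They show that the set
$S_\lambda=\{(z,y)\in\Gr(\Phi):u(z,y)\le\lambda\}$ satisfies
\begin{equation}
  \Gr_{\{x\}}(\Phi_{\lambda,x})\subset S_\lambda\subset\Gr(\Phi_{\lambda,x})
  \qquad\text{and}\qquad
  u_{\lambda,x}=u\ \text{ on }S_\lambda.
  \label{eq:agree}
\end{equation}

\begin{theorem}[{Generalized local maximum theorem; \cite[Theorem 9]{fkk}}]
\label{thm:general}
Let $x\in\Dom(\Phi)$, let $u$ be \FPTusc{} on $\Gr_{\{x\}}(\Phi)$, and let
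$u_{\lambda,x}$ be $\KN$-inf-compact on $\Gr_{\{x\}}(\Phi_{\lambda,x})$ for
some real $\lambda>u^*(x)$. Then $u^*$ is continuous at $x$, the multifunction
$\Phi^*$ is \usc{} at $x$, and the set $\Phi^*(x)$ is nonempty and compact.
\end{theorem}

The two theorems are proved together in Section~\ref{sub:proof}.

\subsection{Open covers of level sets}
\label{sub:cover}

\begin{lemma}[Covering lemma]
\label{lem:cover}
Let $x\in\Dom(\Phi)$ and $-\infty\le t<\lambda<+\infty$. Suppose that either
\begin{enumerate}[label=\textup{(\alph*)}]
  \item $u$ is $\KN$-inf-compact on $\Gr_{\{x\}}(\Phi)$, or
  \item $\lambda>u^*(x)$, and $u_{\lambda,x}$ is $\KN$-inf-compact on
    $\Gr_{\{x\}}(\Phi_{\lambda,x})$.
\end{enumerate}
Then, for every open cover $\GG$ of $L(x,t)$, there are a neighborhood $U$ of
$x$, a number $s\in(t,\lambda)$, and a union $W$ of finitely many members of
$\GG$ such that
\begin{equation}
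  L(z,s)\subset W\qquad\text{for all }z\in U.
  \label{eq:cover}
\end{equation}
\end{lemma}

\begin{proof}
The triples $\alpha=(U,s,W)$ of the stated form are directed by the relation
\[
  (U,s,W)\preccurlyeq(U',s',W')
  \quad\Longleftrightarrow\quad
  U'\subset U,\ \ s'\le s,\ \ W'\supset W.
\]
Suppose that (\ref{eq:cover}) fails for every $\alpha=(U,s,W)$, and choose
$x_\alpha\in U$ and $y_\alpha\in L(x_\alpha,s)\setminus W$. The net
$(x_\alpha,y_\alpha)$ lies in $S_\lambda$, and the three coordinates of
$\alpha$ give, respectively,
\[
  x_\alpha\to x,\qquad
  \limsup_\alpha u(x_\alpha,y_\alpha)\le t,\qquad
  y_\alpha\notin G\text{ eventually, for each }G\in\GG.
\]
Apply Definition~\ref{def:kn} to $u$ in case (a) and, in view of
(\ref{eq:agree}), to $u_{\lambda,x}$ in case (b). Condition (ii) provides a
subnet $y_\beta\to y\in\Phi(x)$, and condition (i) yields
$u(x,y)\le\liminf_\beta u(x_\beta,y_\beta)\le t$. Thus $y\in L(x,t)$, so $y$
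belongs to some $G\in\GG$. This is impossible, because $G$ is open and
$y_\beta\notin G$ eventually.
\end{proof}

\subsection{Continuity of values and properties of solutions}
\label{sub:proof}

\begin{proof}[Proof of Theorems~\ref{thm:local} and~\ref{thm:general}]
Put $m=u^*(x)$. Lemma~\ref{lem:cover} applies to every $t\le m$ with
$t<+\infty$: use case (a) with any real $\lambda>t$ for
Theorem~\ref{thm:local}, and case (b) with the given $\lambda$ for
Theorem~\ref{thm:general}.

\emph{Feasible paths.} For each real $s>m$, some $y\in\Phi(x)$ satisfies
$u(x,y)<s$. By Definition~\ref{def:fpt}, $u^*<s$ on a neighborhood $V_s$ of
$x$. Hence $u^*$ is \usc{} at $x$.

\emph{The empty cover.} If $t$ is as above and $L(x,t)=\emptyset$, then the
lemma with $\GG=\emptyset$ gives $L(z,s)=\emptyset$ for $z\in U$, and therefore
\begin{equation}
  u^*(z)\ge s>t\qquad\text{for all }z\in U.
  \label{eq:lower}
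\end{equation}
This applies to every $t<m$, so $u^*$ is \lsc{} at $x$. If $m=+\infty$, then
$\Phi^*(x)=L(x,+\infty)=\Phi(x)$, and the proof is complete. Let $m<+\infty$.
Since (\ref{eq:lower}) is false for $t=m$ and $z=x$, the set
$\Phi^*(x)=L(x,m)$ is nonempty.

\emph{A cover of the solution set.} For any open cover $\GG$ of $\Phi^*(x)$,
the lemma with $t=m$ gives
\begin{equation}
  \Phi^*(z)=L(z,u^*(z))\subset L(z,s)\subset W
  \qquad\text{for all }z\in U\cap V_s.
  \label{eq:upper}
\end{equation}
Taking $z=x$ shows that $\Phi^*(x)$ is compact. Taking $\GG$ to consist of a
single open set shows that $\Phi^*$ is \usc{} at $x$.
\end{proof}

\begin{remark}
Definition~\ref{def:fpt} is needed neither for (\ref{eq:lower}) nor for
(\ref{eq:upper}) at $z=x$. Thus lower semicontinuity of $u^*$ at $x$ and the
assertions about the set $\Phi^*(x)$ hold without it. In particular, the same
argument proves~\cite[Theorem 6]{fkk}.
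\end{remark}

\begin{remark}
\label{rem:approximate}
The inclusions (\ref{eq:upper}) also control approximate solutions. Under the
assumptions of either theorem, if $u^*(x)<+\infty$ and $G$ is an open set
containing $\Phi^*(x)$, then there is a real $s>u^*(x)$ such that
$\emptyset\ne L(z,s)\subset G$ for all $z$ near $x$.
\end{remark}

\section{Counterexamples}
\label{sec:examples}

In both examples, $X=Y=[0,1]$ with the usual topology, and $x=0$. The first
example shows why Lemma~\ref{lem:cover} has to raise the level.

\begin{example}[Insufficiency of covers at a fixed level]
Let $\Phi(0)=\{0\}$, let $\Phi(z)=\{1\}$ for $z>0$, and let $u(z,y)=z$. Then
$u$ is \FPTusc{} on $\Gr_{\{0\}}(\Phi)$, and $u^*(z)=z$. Since
$L(0,0)=\{0\}$ and $L(z,0)=\emptyset$ for $z>0$, every open cover of $L(0,0)$
has a member $W$ satisfying (\ref{eq:cover}) with $s=t=0$ and $U=X$. However,
$\Phi^*=\Phi$ is not \usc{} at $0$. Moreover, formulas (\ref{eq:truncation})
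with $\lambda=0$ give $\Phi_{0,0}\equiv\{0\}$ and the $\KN$-inf-compact
function $u_{0,0}\equiv0$. Hence the inequality $\lambda>u^*(x)$ in
Theorem~\ref{thm:general} cannot be weakened to $\lambda\ge u^*(x)$.
\end{example}

The second example shows that exact solutions need not exist near $x$, which
is one reason to work with level sets.

\begin{example}[Absence of solutions at nearby parameters]
Let $\Phi(0)=\{0\}$, let $\Phi(z)=(0,z]$ for $z>0$, and let $u(z,y)=y$. The
inequalities $0\le y\le z$ on $\Gr(\Phi)$ show that the continuous function
$u$ is \FPTusc{} and $\KN$-inf-compact on $\Gr_{\{0\}}(\Phi)$. Here
$u^*\equiv0$, and $\Phi^*(z)=\emptyset$ for every $z>0$. Upper semicontinuity
of $\Phi^*$ at $0$ therefore says nothing about the nearby problems, whereas
Remark~\ref{rem:approximate} still locates their approximate solutions.
\end{example}

\end{document}
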